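# ON U-STATISTICS HAVING THE LARGE DEVIATION PROBABILITIES OF A SAMPLE MEAN

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We ask which $U$-statistics have, at fixed levels, the tail probabilities of a sample mean up to a factor $1+o(1)$. For i.i.d. observations and a non-degenerate kernel with a finite exponential moment, we give a necessary and sufficient condition for this to happen at small levels, with convergence in measure in the lattice case. If all exponential moments are finite, equivalence on any set of positive measure in the Cramér range of the mean forces the same condition. In degree two only linear kernels qualify, but in higher degree there are others. The statement for degree two fails for non-identically distributed observations.

*AMS (2020) subject classification:* 60F10, 62E10.

*Key words and phrases:* Large deviation, $U$-statistic, Hoeffding decomposition, characterization.

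## 1. INTRODUCTION

Hoeffding (1948) approximated a non-degenerate $U$-statistic by the mean of its projections. The approximation remains good for moderate deviations, see e.g. Vandemaele (1982). Dasgupta (1984) asserted that even at a fixed level the ratio of the two tail probabilities tends to one, for a class of kernels containing the bounded ones. He asked whether this persists when the $2m$-th moment of the kernel is $O((2m)!)$.

Later work shows that the assertion cannot hold in general. The logarithmic rate solves an entropy problem involving the whole kernel, see Eichelsbacher and Löwe (1995) and Eichelsbacher and Schmock (2002). Nikitin and Ponikarov (1999) expanded this rate at small levels for bounded kernels, and non-logarithmic approximations are given by Keener, Robinson and Weber (1998) and Borovskikh and Weber (2003). These papers compute the probabilities from the kernel. We take up the inverse question, which we have not found in the literature: *for which kernels is the assertion true?* Equality of the logarithmic rates is not enough (see the end of Section 4).

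Except in Section 4, $X_1,X_2,\dots$ are i.i.d. with law $\mu$ on a Polish space. Let $U_n(\gamma)$ denote the $U$-statistic with symmetric kernel $\gamma$. Put $U_n=U_n(\phi)$, where $\phi$ has degree $r\ge2$ and $E\phi=0$. Write

$$\psi(x)=rE\phi(x,X_2,\dots,X_r),\qquad g(x_1,\dots,x_r)=\phi(x_1,\dots,x_r)-r^{-1}\sum_{i=1}^r\psi(x_i).$$

Then $nU_n=S_n+R_n$, with $S_n=\sum_{i\le n}\psi(X_i)$ and $R_n=nU_n(g)$. We call $\phi$ *linear* if $g=0$ a.e. We assume throughout that $E\psi^2(X_1)>0$ and

$$Ee^{\lambda|\phi|}<\infty\quad\text{for some }\lambda>0.\tag{C}$$

Up to a change of scale, (C) is the condition in Dasgupta's question. We write (C$_\infty$) when it holds for every $\lambda$. Call $\phi$ *flat* if

$$E\big[g(X_1,\dots,X_r)\ \big|\ X_1,\ X_2,\ \psi(X_3)+\dots+\psi(X_r)\big]=0\quad\text{a.s.}\tag{1.1}$$

Our main result is the following dichotomy (Theorems 1 and 2). There is $a_0>0$, depending on $\phi$ and $\mu$, such that for flat $\phi$

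$$P(U_n>a)\big/P(S_n>na)\to1\tag{1.2}$$

in Lebesgue measure on $(0,a_0)$, and at every point of this interval if $\psi(X_1)$ is non-lattice. If $\phi$ is not flat, (1.2) fails at almost every $a\in(0,a_0)$, and no other sample mean can replace $S_n/n$ on a set of such levels of positive measure in its Cramér range.

Under (C$_\infty$) the necessity of (1.1) holds without restriction to small levels, and we identify up to a null set the levels in the Cramér range on which (1.2) holds in measure. Theorem 3 shows that a relative error $o(n^{2-r})$, uniform on an interval of the levels considered, forces linearity. Theorem 4 shows that the assumption of identical distribution cannot be dropped.

The idea is as follows. Under the law which produces the deviation, the remainder has a limit $Q$ of mean zero, and this multiplies the probability by a factor of the form $Ee^{tQ}$. Such factors are familiar from the Laplace approximations of Bolthausen (1986). By Jensen's inequality the factor exceeds one unless $Q=0$. If $Q=0$ at many levels, analytic continuation carries this information back to the level zero and gives (1.1).

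## 2. BOUNDS FOR THE REMAINDER UNDER A CHANGE OF LAW

Below $L$ and $c$ are generic positive constants not depending on $n$. Let $\mathcal M$ be the set of probability measures with a density in $L^2(\mu)$. We identify a measure with its density, and write $\|\nu\|$ for the $L^2(\mu)$ norm. The symbols $P_\nu$ and $E_\nu$ refer to i.i.d. observations with law $\nu$. For $\nu\in\mathcal M$ put

$$\Phi(\nu)=\int\phi\,d\nu^r,\qquad h_\nu(x)=r\int\phi(x,\cdot)\,d\nu^{r-1},$$

$$\pi_k^\nu\phi(x_1,\dots,x_k)=\int\phi\ d\big[(\delta_{x_1}-\nu)\times\dots\times(\delta_{x_k}-\nu)\times\nu^{r-k}\big].$$

For $k\ge1$ the kernel $\pi_k^\nu\phi$ is *canonical*, that is, its $\nu$-integral in any one variable vanishes. The Hoeffding decomposition under $\nu$ reads

$$nU_n=n\Phi(\nu)+T_n^\nu+R_n^\nu,\tag{2.1}$$

where

$$T_n^\nu=\sum_{i=1}^n\Big(h_\nu(X_i)-\int h_\nu\,d\nu\Big),\qquad R_n^\nu=n\sum_{k=2}^r\binom rkU_n(\pi_k^\nu\phi).$$

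Here $E_\nu R_n^\nu=0$ and

$$E_\nu(R_n^\nu)^2=n^2\sum_{k=2}^r\binom rk^2\binom nk^{-1}\int(\pi_k^\nu\phi)^2\,d\nu^k.\tag{2.2}$$

The next lemma takes the place of Lemma 2.1 of Dasgupta (1984). The factor $m!$ there is too small, since $R_n$ can have a centred chi-square limit. For bounded kernels our bound follows from Arcones and Giné (1993). Jabin and Wang (2018) obtain a related estimate in degree two by a similar count of multiplicities, with an envelope condition on the kernel.

We use the inequality of Finner (1992). If $\gamma_j$ is a function of the independent variables $(X_v)_{v\in I_j}$, and $\sum_{j:v\in I_j}q_j^{-1}\le1$ for every $v$, then $E\prod|\gamma_j|\le\prod\|\gamma_j\|_{q_j}$.

**Lemma 2.1:** *Let $\gamma$ be a canonical kernel of degree $k\ge2$, with $\|\gamma\|_q\le Dq$ for all $q\ge1$. Then for $n\ge k$, even $p\ge2$ and $2\le l\le k$,*

$$\|U_n(\gamma)\|_p\le LD\,(p/n)^{l/2},\tag{2.3}$$

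*where $L$ depends only on $k$.*

*Proof:* First let $N=kp\le2n$. Let $\Sigma$ be the sum of $\gamma$ over all ordered $k$-tuples of distinct suffixes, and expand $E\Sigma^p$. A term corresponds to tuples $I_1,\dots,I_p$. Let $d_v$ be the number of these containing the suffix $v$. The term vanishes if some $d_v=1$. Otherwise Finner's inequality, with $q_j=\max_{v\in I_j}d_v$, bounds it by

$$D^p\prod_jq_j\le D^p\prod_vd_v^{\,d_v}\le D^pe^N\prod_vd_v!.$$

At most $N!/\prod d_v!$ terms have a given vector $(d_v)$. A vector with no entry equal to one has at most $N/2$ non-zero entries. The number of such vectors is therefore at most $2^N\sum_{i\le N/2}\binom ni\le2^N(2en/N)^{N/2}$. Hence

$$E\Sigma^p\le D^p(2eN)^N(2en/N)^{N/2},$$

so that $\|\Sigma\|_p\le LD(pn)^{k/2}$. There are at least $(n/k)^k$ tuples and $p\le n$, so (2.3) follows.

Now let $kp>2n$ and $m=[n/k]$. By Hoeffding (1963), $U_n(\gamma)$ is an average of means of $m$ independent copies $\gamma_1,\dots,\gamma_m$ of $\gamma$. The moment assumption gives $E\exp(|\gamma|/(2eD))\le2$. So $W=\sum|\gamma_i|/(2eD)$ satisfies $Ee^{W-m}\le1$, whence $\|W\|_p\le m+(p!)^{1/p}\le2p$. Thus $\|U_n(\gamma)\|_p\le LDp/n$. This implies (2.3) because $p/n>2/k$. ∎

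**Lemma 2.2:** *For each $D$ there is $c=c(D)>0$ such that, for $\nu\in\mathcal M$ with $\|\nu\|\le D$ and all $n\ge r$,*

$$E_\nu\exp(c|R_n^\nu|)\le2.\tag{2.4}$$

*If also $\pi_2^\nu\phi=0$, then*

$$E_\nu\exp\big(c\,n^{1/3}|R_n^\nu|^{2/3}\big)\le2.\tag{2.5}$$

*Proof:* By the Cauchy–Schwarz inequality and (C), $E_\nu|\phi|^q\le D^r(E|\phi|^{2q})^{1/2}\le(Lq)^q$. So Lemma 2.1 applies under $\nu$ to each $\pi_k^\nu\phi$, $k\ge2$. With $l=2$ it gives $\|R_n^\nu\|_{2j}\le Lj$. When $\pi_2^\nu\phi=0$ we may take $l=3$, which gives $\|R_n^\nu\|_{2j}\le Lj^{3/2}n^{-1/2}$. Now expand the exponentials. ∎

Put $K(t)=\log Ee^{t\psi(X_1)}$ and $d\mu_t=e^{t\psi-K(t)}d\mu$. Then $\mu_t\in\mathcal M$ for small $|t|$, and for all $t$ under (C$_\infty$).

**Lemma 2.3:** *The kernel is flat if and only if*

$$\pi_0^{\mu_t}g=0,\qquad\pi_1^{\mu_t}g=0,\qquad\pi_2^{\mu_t}g=0\tag{2.6}$$

*for all $t$ near $0$. In that case, whenever $\mu_t\in\mathcal M$,*

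$$\Phi(\mu_t)=K'(t),\qquad h_{\mu_t}=\psi+\text{const.},\qquad\pi_2^{\mu_t}\phi=0,\qquad R_n^{\mu_t}=R_n.\tag{2.7}$$

*Proof:* Let $W=\psi(X_3)+\dots+\psi(X_r)$. Relation (2.6) says that $\int g(x,y,\cdot)\,d\mu_t^{r-2}=0$ a.e. Equivalently, $E[g\,b(X_1,X_2)e^{tW}]=0$ for every bounded $b$. This follows from (1.1) whenever $\mu_t\in\mathcal M$. Conversely, if it holds near $t=0$, the signed measure $E[g\,b(X_1,X_2);W\in\cdot\,]$ vanishes by the uniqueness of Laplace transforms. That is (1.1). Finally, (2.7) follows from (2.6) and the definition of $g$. ∎

## 3. RESULTS ON EQUIVALENCE OF PROBABILITIES OF DEVIATIONS

Let $Y,Y_1,Y_2,\dots$ be i.i.d. non-constant real random variables, and let $\Lambda(t)=\log Ee^{tY}$. The *Cramér range* of $Y$ is the open interval of levels $a=\Lambda'(t)$, where $t>0$ is interior to $\{\Lambda<\infty\}$. On this interval the rate $\Lambda^*(a)=ta-\Lambda(t)$ in Cramér's theorem is positive and smooth, with derivative $t$. Define

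$$\rho_n(a)=P(U_n>a)\big/P(Y_1+\dots+Y_n>na).$$

Let $H(\nu|\nu')$ denote relative entropy, and let $H(\nu)=H(\nu|\mu)$. Call a pair $(t,\nu)\in\mathbb R\times\mathcal M$ *stationary* if

$$d\nu/d\mu=e^{th_\nu}\Big/\int e^{th_\nu}d\mu.\tag{3.1}$$

For such a pair $d\mu^n/d\nu^n=\exp(-nH(\nu)-tT_n^\nu)$. Hence by (2.1), with $a=\Phi(\nu)$,

$$P(nU_n>na+u)=e^{-nH(\nu)}E_\nu\big[e^{-tT_n^\nu};\ T_n^\nu+R_n^\nu>u\big].\tag{3.2}$$

Suppose that $t>0$ and $\nu\ne\mu$. Then $h_\nu$ is not constant. By the Berry–Esseen theorem, $T_n^\nu$ falls in any unit interval with probability at most $Ln^{-1/2}$. Summing over unit intervals,

$$E_\nu\big[e^{-tT_n^\nu};\ T_n^\nu>u\big]\le Ln^{-1/2}e^{-tu}\quad\text{for all real }u.\tag{3.3}$$

**Lemma 3.1:** *Let $a=\Lambda'(t)$ be in the Cramér range of $Y$. Let $(t,\nu)$ be stationary, with $\Phi(\nu)=a$ and $H(\nu)=\Lambda^*(a)$. Suppose that along a subsequence $\rho_n\to1$ uniformly on a measurable set $B$ which has $a$ as a point of Lebesgue density. Then $\pi_2^\nu\phi=0$.*

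*Proof:* Write $T,R,H$ for $T_n^\nu,R_n^\nu,H(\nu)$. Passing to a further subsequence, let $(T/\sqrt n,R)$ converge in law under $P_\nu$ to $(V,Q)$. By (2.4), $EQ=0$ and $EQ^2=\lim E_\nu R^2$.

Fix $M>0$, and put $v=M\sqrt n$ and $B_n=\{u:|u|\le v,\ a+u/n\in B\}$. The set $[-v,v]\setminus B_n$ has measure $o(\sqrt n)$. By Fubini's theorem,

$$e^{nH}\int_{-\infty}^{\infty}te^{tu}P(Y_1+\dots+Y_n>na+u)\,du=e^{n(H+\Lambda(t)-ta)}=1.\tag{3.4}$$

Let

$$q_n(u)=E_\nu\big[te^{t(u-T)};\ T+R>u,\ |R|\le M\big].$$

By (3.2), (3.4) and the hypothesis, $\int_{B_n}q_n\le1+o(1)$. Since $H>0$, (3.3) applies and gives $\sup_uq_n(u)=O(n^{-1/2})$. Therefore $\int_{-v}^vq_n\le1+o(1)$.

On the other hand, whenever $|T|\le v/2$ and $|R|\le v/2$,

$$\int_{-v}^vte^{t(u-T)}I(T+R>u)\,du\ \ge\ e^{tR}-e^{-tv/2}.\tag{3.5}$$

Consequently $E[e^{tQ};|V|<M/2,|Q|<M]\le1$. Letting $M\to\infty$ we get $Ee^{tQ}\le1$. Since $EQ=0$, strict convexity gives $Q=0$ a.s. Thus $E_\nu R^2\to0$ along the subsequence, and (2.2) completes the proof. ∎

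We next use the analytic implicit function theorem in Banach spaces (Deimling, 1985, §15). If $F(t,f)$ is analytic and its derivative in $f$ is invertible at a zero of $F$, then the nearby zeros form the graph of an analytic function of $t$. Its application to the entropy problem near $t=0$ is due, for bounded kernels, to Nikitin and Ponikarov (1999); see also Nikitin (2010).

**Lemma 3.2:** *Let $(t_*,\nu_*)$ be stationary. Suppose either that* (i) *$(t_*,\nu_*)=(0,\mu)$, or that* (ii) (C$_\infty$) *holds and $\pi_2^{\nu_*}\phi=0$. Then the stationary pairs in a neighbourhood of $(t_*,\nu_*)$ in $\mathbb R\times L^2(\mu)$ form an analytic curve $(t,\nu_t)$, with $t$ in an open interval $I\ni t_*$. If $\pi_2^{\nu_t}\phi=0$ on a set of $t$ having a limit point in $I$, then $\phi$ is flat and $\nu_t=\mu_t$ on $I$.*

*Proof:* The formulae for $\Phi$, $h$ and $\pi_2\phi$ make sense on the hyperplane $\mathcal H=\{f\in L^2(\mu):\int f\,d\mu=1\}$. They define continuous polynomials with values in $\mathbb R$, $L^2(\mu)$ and $L^2(\mu^2)$ respectively. In a direction $u$ with $\int u\,d\mu=0$, the derivative of $\Phi$ is $\int h_fu\,d\mu$, and that of $h_f$ is

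$$\dot h(x)=r(r-1)\int\pi_2^f\phi(x,y)u(y)\,\mu(dy)+(r-1)\int h_fu\,d\mu.\tag{3.6}$$

We have $|h_f(x)|\le r\|f\|^{r-1}\|\phi(x,\cdot)\|_{L^2(\mu^{r-1})}$, also for complex $f$. By Jensen's inequality and (C),

$$\|h_f^{\,j}\|\le(r\|f\|^{r-1})^j(E\phi^{2j})^{1/2}\le L\,j!\,(2r\|f\|^{r-1}/\lambda)^j.$$

So the series for $e^{th_f}$ converges locally uniformly in $L^2(\mu)$ on the region $2r|t|\|f\|^{r-1}<\lambda$. For real arguments in this region,

$$G(t,f)=e^{th_f}\Big/\int e^{th_f}d\mu$$

is thus an analytic map into $\mathcal H$. Under (C$_\infty$) it is analytic on all of $\mathbb R\times\mathcal H$.

The derivative of $G$ in the direction $u$ is $tG\cdot(\dot h-\int\dot hG\,d\mu)$. At $(t_*,\nu_*)$ this vanishes: in case (i) because $t_*=0$, and in case (ii) because $\dot h$ is constant by (3.6). The implicit function theorem, applied to $f-G(t,f)$, gives the curve.

Under the further hypothesis, the analytic function $t\mapsto\pi_2^{\nu_t}\phi$ vanishes throughout $I$. By (3.6), the $t$-derivative of $h_{\nu_t}$ is then constant in $x$. So, with $h=h_{\nu_*}$, we have on $I$

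$$d\nu_t/d\mu=e^{th}\Big/\int e^{th}d\mu,\qquad h_{\nu_t}=h+\text{const.},\qquad\pi_2^{\nu_t}\phi=0.\tag{3.7}$$

In case (ii) the first formula defines an analytic curve in $L^2(\mu)$ for all real $t$, and the other two identities extend by analyticity. In both cases, therefore, (3.7) holds on an open interval containing $0$.

Taking $t=0$ gives $h=\psi+\text{const.}$, so $\nu_t=\mu_t$. Now (3.7) says that $\pi_1^{\mu_t}g=0$ and $\pi_2^{\mu_t}g=0$. Also $\frac d{dt}\Phi(\mu_t)=\frac d{dt}\int\psi\,d\mu_t$, and both functions vanish at $0$. Hence $\pi_0^{\mu_t}g=0$, and Lemma 2.3 shows that $\phi$ is flat. ∎

We can now define $a_0$. Take the curve of case (i), and put $\alpha(t)=\Phi(\nu_t)$. The derivative of $\nu_t$ at $0$ is $\psi$, so $\alpha'(0)=E\psi^2>0$. By (3.1),

$$H(\nu_t)=tr\alpha(t)-\log\int\exp(th_{\nu_t})\,d\mu.$$

By (3.6) the logarithm has derivative $r\alpha+t(r-1)\alpha'$. Hence

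$$\frac d{dt}H(\nu_t)=t\alpha'(t).\tag{3.8}$$

Choose $t_0\in I$ with $0<2t_0\le c(2)$, the constant of Lemma 2.2. Take it so small that $\alpha'>0$, $\|\nu_t\|\le2$ and $\|\mu_t\|\le2$ on $[0,t_0]$. Set

$$a_0=\min\{\alpha(t_0),K'(t_0)\}.$$

For $0<t<t_0$ and $u=0$, the expectation in (3.2) is at most $E_{\nu_t}\exp(tR_n^{\nu_t})\le2$. It is at least $ce^{-2t\sqrt n}$ for large $n$, as is seen by restricting it to the event $\{\sqrt n<T_n^{\nu_t}<2\sqrt n,\ |R_n^{\nu_t}|<\sqrt n\}$. Thus

$$\lim n^{-1}\log P(U_n>\alpha(t))=-H(\nu_t),\qquad0<t<t_0.\tag{3.9}$$

For other levels we use the following result of Eichelsbacher and Schmock (2002). If $\gamma$ is an $\mathbb R^d$-valued kernel with $Ee^{\lambda|\gamma|}<\infty$ for all $\lambda$, then $U_n(\gamma)$ satisfies the large deviation principle with speed $n$ and rate function

$$x\mapsto\inf\Big\{H(\nu):\ H(\nu)<\infty,\ \int\gamma\,d\nu^r=x\Big\}.\tag{3.10}$$

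A finite infimum of (3.10) over a closed set is attained by some $\nu$. Indeed, a sequence of densities with bounded entropy is uniformly integrable, so it has a subsequence converging weakly in $L^1(\mu)$, and $H$ is weakly lower semicontinuous. The $r$-fold products are uniformly integrable and converge on rectangles, hence weakly in $L^1(\mu^r)$. The tails of $\gamma$ contribute uniformly little, by the entropy inequality

$$\int w\,d\nu\le H(\nu|\nu')+\log\int e^w\,d\nu'.\tag{3.11}$$

Under (C$_\infty$) put $J(a)=\inf\{H(\nu):H(\nu)<\infty,\ \Phi(\nu)\ge a\}$. Let $\mathcal A$ be the set of levels $a=K'(t)$, $t>0$, at which $\mu_t$ is the only minimizer in this problem.

**Theorem 1:** *Let $A$ be a bounded set of positive Lebesgue measure in the Cramér range of $Y$. Suppose that $A\subset(0,a_0)$ or that* (C$_\infty$) *holds. If $\rho_n\to1$ in measure on $A$, even along a subsequence, then $\phi$ is flat and $Y$ is distributed as $\psi(X_1)$. Under* (C$_\infty$), *moreover, almost every point of $A$ belongs to $\mathcal A$.*

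*Proof:* Pass to a subsequence converging a.e. on $A$. By Egorov's theorem, $A$ is, up to a null set, a countable union of sets of positive measure on which the convergence is uniform. Let $B$ be one of them, and let $B'\subset B$ consist of its density points. By Cramér's theorem, along the subsequence,

$$n^{-1}\log P(U_n>b)\to-\Lambda^*(b),\qquad b\in B.\tag{3.12}$$

*Case $A\subset(0,a_0)$.* By (3.9), $\Lambda^*(\alpha(t))=H(\nu_t)$ whenever $0<t<t_0$ and $\alpha(t)\in B$. If $\alpha(t)\in B'$, the derivatives of the two sides agree as well. By (3.8) this means that $\alpha(t)=\Lambda'(t)$. Lemma 3.1 gives $\pi_2^{\nu_t}\phi=0$ for these uncountably many $t$. By Lemma 3.2, $\phi$ is flat and $\nu_t=\mu_t$.

*Case* (C$_\infty$). By (3.10) and (3.12),

$$\Lambda^*(b_-)\le J(b)\le\Lambda^*(b_+)\quad\text{whenever }b_-<b\le b_+,\quad b_\pm\in B.$$

Let $a=\Lambda'(t)\in B'$. Taking $b=b_+=a$ and $b_-\uparrow a$ gives $J(a)=\Lambda^*(a)$. As $b\to a$ we can choose $b_\pm=b+o(|b-a|)$. So $J$ is differentiable at $a$, with $J'(a)=t>0$.

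Let $\nu$ be any minimizer for $J(a)$. Then $\Phi(\nu)=a$, since $J(b)>J(a)$ for $b>a$. By (3.11),

$$e^{\lambda|h_\nu(x)|/r}\le e^{(r-1)H(\nu)}\int e^{\lambda|\phi(x,\cdot)|}d\mu^{r-1},$$

so $h_\nu$ has all exponential moments under $\mu$. Let $\nu'\in\mathcal M$ have density proportional to $e^{th_\nu}$, and put $\nu^{(s)}=(1-s)\nu+s\nu'$. By convexity of $H$, as $s\downarrow0$,

$$(1-s)H(\nu)+sH(\nu')\ge H(\nu^{(s)})\ge J(\Phi(\nu^{(s)}))=H(\nu)+st\int h_\nu\,d(\nu'-\nu)+o(s).$$

It follows that

$$H(\nu|\nu')=\Big(H(\nu)-t\int h_\nu\,d\nu\Big)-\Big(H(\nu')-t\int h_\nu\,d\nu'\Big)\le0.$$

Thus $\nu=\nu'$ and $(t,\nu)$ is stationary. Lemma 3.1 gives $\pi_2^\nu\phi=0$.

Consider the set of all pairs $(t,\nu)$ so obtained, as $a$ ranges over $B'$ and $\nu$ over the minimizers. It is an uncountable subset of the separable space $\mathbb R\times L^2(\mu)$, and only countably many of its points are isolated. At any other point, the nearby pairs lie on the curve of Lemma 3.2(ii), and their parameters accumulate at $t$. Hence $\phi$ is flat and $\nu=\mu_t$ at that point. By (2.7), all but countably many $a\in B'$ therefore belong to $\mathcal A$.

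In both cases we have, for uncountably many $t>0$, a level $a=\Lambda'(t)=K'(t)$ with $ta-\Lambda(t)=H(\mu_t)=ta-K(t)$. So the Laplace transforms of $Y$ and $\psi(X_1)$ agree in a strip $0<\operatorname{Re}z<\tau$. By continuity they agree on the imaginary axis. ∎

**Theorem 2:** *Let $\phi$ be flat. Then* (1.2) *holds in measure on $(0,a_0)$ and, under* (C$_\infty$), *on every bounded measurable subset of $\mathcal A$. If $\psi(X_1)$ is not concentrated on an arithmetic progression,* (1.2) *holds at every one of these levels.*

*Proof:* Fix such a level $a=K'(t)$. Write $P_t,E_t$ for $P_{\mu_t},E_{\mu_t}$, and put $H=H(\mu_t)$ and $T_n=S_n-na$. Then $dP=e^{-nH-tT_n}dP_t$ on the first $n$ observations. By (2.7), both (2.4) and (2.5) hold for $R_n$ under $P_t$. By the Berry–Esseen theorem, $P_t(0<T_n\le\ell)\ge cn^{-1/2}$ for a large fixed $\ell$ and all large $n$. Hence

$$P(S_n>na)\ge cn^{-1/2}e^{-nH}.\tag{3.13}$$

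Let $0<\varepsilon<1$ and $\delta>0$. If exactly one of the events $\{U_n>a\}$ and $\{S_n>na\}$ occurs, then $|T_n|\le|R_n|$. So one of the following occurs:

$$F_1=\{|T_n|\le\varepsilon\},\qquad F_2=\{|T_n|\le|R_n|,\ \varepsilon<|R_n|\le\delta n\},$$

$$F_3=\{|R_n|>\delta n,\ \max(nU_n,S_n)>na\}.$$

Choose $\delta$ with $t\delta^{1/3}\le c/2$, where $c$ is as in (2.5). On $F_2$ we have $-tT_n\le\frac c2n^{1/3}|R_n|^{2/3}$. Therefore

$$e^{nH}P(F_2)\le2\exp\big(-\tfrac c2n^{1/3}\varepsilon^{2/3}\big).$$

Next we show that $e^{nH}P(F_3)$ is exponentially small. If $a<a_0$, then $t<t_0$, and by (2.4) this quantity is at most

$$E_t\big[e^{t|R_n|};|R_n|>\delta n\big]\le2e^{-t\delta n}.$$

If $a\in\mathcal A$, the part of $F_3$ where $S_n>na$ contributes at most $P_t(|R_n|>\delta n)\le2e^{-c\delta n}$. For the part where $U_n>a$, apply (3.10) to $\gamma=(\phi,g)$. The infimum of $H(\nu)$ subject to $\Phi(\nu)\ge a$ and $|\int g\,d\nu^r|\ge\delta$ is either infinite or attained at some $\nu\ne\mu_t$. So it exceeds $H$, as required.

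Combining these bounds with (3.13), the ratio in (1.2) differs from one by at most

$$L\sqrt n\,P_t(|T_n|\le\varepsilon)+o(1),\tag{3.14}$$

where $L$ does not depend on $\varepsilon$.

In the non-lattice case, the local limit theorem (Stone, 1965) states that $\sqrt nP_t(x<T_n\le y)\to(y-x)(2\pi K''(t))^{-1/2}$ for fixed $x<y$. Letting $\varepsilon\to0$ proves (1.2).

If $\psi(X_1)\in\beta+d\mathbb Z$ a.s., the first term of (3.14) vanishes unless $n(a-\beta)$ is within $\varepsilon$ of $d\mathbb Z$. Such levels occupy a fraction at most $2\varepsilon/d+o(1)$ of any fixed bounded interval. This gives convergence in measure. ∎

**Corollary:** *Under the hypotheses of Theorem 1, a kernel of degree two is linear. A kernel of degree three is linear if $\psi$ is one-to-one.*

*Proof:* In these cases $g$ is measurable with respect to the conditioning variables in (1.1). ∎

The next two examples show that neither restriction can be removed. In them $Z$ is uniform on $[-1,1]$, and $\xi$ is an independent symmetric random sign.

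*Example 1 (degree three).* Let $X=(Z,\xi)$, $b(X)=\xi I(Z<0)$ and

$$\phi=\tfrac13(z_1+z_2+z_3)+\theta\,b(x_1)b(x_2)b(x_3),\qquad\theta>0.$$

Then $\psi(x)=z$, and $\phi$ is flat because $E[b(X)|Z]=0$.

Let $a=K'(t)$ with $t>0$, let $\Phi(\nu)\ge a$, and put $m=\int b\,d\nu$. Since $\mu_t(z<0)\le e^{-t}$, (3.11) with $w=tmb$ gives

$$H(\nu|\mu_t)\ge tm^2-e^{-t}(\cosh tm-1)\ge tm^2/2.$$

Therefore

$$H(\nu)-H(\mu_t)\ge H(\nu|\mu_t)-t\theta m^3\ge(1-2\theta)H(\nu|\mu_t).$$

So for $\theta<1/2$ we have $\mathcal A=(0,1)$, and this non-linear kernel satisfies (1.2) at every level $0<a<1$. For $\theta\ge2$, on the other hand, $P(U_n>a)\ge4^{-n}$ for all $a<1$. Then (1.2) holds near $0$ and fails near $1$.

*Example 2 (degree four).* Let $X=Z$, and divide $[-1,1]$ into consecutive intervals $C_0,\dots,C_6$ of equal length. Let $g(x_0,\dots,x_3)$ be the symmetrization of $\det[I(x_i\in C_{i+j})]_{0\le i,j\le3}$. Then

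$$\int g\,d\nu^4=\det\big[\nu(C_{i+j})\big]_{0\le i,j\le3}.$$

Taking $\nu$ uniform on $C_3$ shows that $g\ne0$. The numbers $\mu_t(C_k)$ form a geometric progression. So integrating any two variables against $\mu_t$ produces two proportional rows, and (2.6) holds. Hence $\phi=\frac14\sum x_i+g$ is flat and non-linear, although $\psi(x)=x$ is one-to-one.

There is a limit to the accuracy of the equivalence for non-linear kernels.

**Theorem 3:** *Let $A$ be as in Theorem 1, and suppose that it is an interval. If $\rho_n=1+o(n^{2-r})$ uniformly on $A$, then $\phi$ is linear. For every $r\ge3$ this becomes false when $o$ is replaced by $O$.*

*Proof:* By Theorem 1, $\phi$ is flat and $\Lambda=K$. Take $a=K'(t)$ and $\eta>0$ with $[a-\eta,a+\eta]\subset A$, and use the notation of the proof of Theorem 2. Let $\Omega_n=\{|T_n|\le\eta n/2,\ |R_n|\le1\}$. By (3.2), (3.4), and (3.5) with $v=\eta n$,

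$$E_t\big[e^{tR_n};\Omega_n\big]\le1+o(n^{2-r}).$$

By (2.5) and Chernoff's bound, $P_t(\Omega_n^c)$ decreases faster than any power of $n$. Also $e^{tx}\ge1+tx+cx^2$ for $|x|\le1$, $E_tR_n=0$, and $E_tR_n^4$ is bounded. It follows that $E_tR_n^2=o(n^{2-r})$. By (2.2) and (2.6), all the components $\pi_k^{\mu_t}g$ vanish. So $g=0$.

For the second assertion let $X=(Z,\xi)$, with $Z$ now standard normal, and let $\phi=r^{-1}\sum z_i+\xi_1\cdots\xi_r$. Then $R_n$ is independent of $S_n$. So the ratio in (1.2) equals $Ew(R_n)/w(0)$, where $w(x)=P(S_n>na-x)$. Mills' ratio gives

$$|w''(x)|\le L(1+|x|)e^{a|x|}w(0),$$

uniformly for $a$ in compact subsets of $(0,\infty)$. Now use Taylor's formula, $ER_n=0$ and (2.4). On a compact interval of sufficiently small positive levels, the ratio is uniformly $1+O(\|R_n\|_4^2)$. By (2.3) this is $1+O(n^{2-r})$. ∎

## 4. THE NON I.I.D. CASE

Without identical distribution, a small degenerate term can cancel the factor $Ee^{tQ}$ at all small levels at once.

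**Theorem 4:** *There are independent observations and a bounded symmetric kernel of degree two, with $E\phi(X_i,X_j)=0$ for all $i\ne j$, having the following properties. The projection $S_n=\sum_iE[nU_n|X_i]$ is a sum of i.i.d. uniform variables, and $nU_n-S_n$ converges in law to $\chi_1^2-1$. Nevertheless* (1.2) *holds at every sufficiently small $a>0$.*

*Proof:* Let $X_i=(Z_i,\xi_i,i)$, where the pairs $(Z_i,\xi_i)$ are i.i.d. as in Example 1. Let $K(t)=\log Ee^{tZ}$, and let $P_t$ tilt each $Z_i$ by $e^{tz-K(t)}$. With $Q=\chi_1^2-1$ put

$$d(t)=-t^{-1}\log Ee^{tQ},\qquad0<t<\tfrac12.$$

Consider the functions $t\mapsto E_tp(Z)$, where $p$ is bounded and $Ep(Z)=0$. They are dense in $C(I)$ for every compact interval $I\subset(0,\frac12)$. Indeed, if a signed measure $\sigma$ on $I$ annihilates them, then $\int e^{tz-K(t)}\sigma(dt)$ is constant in $z\in[-1,1]$. So $\sigma$ is a multiple of $\delta_0$, and hence is zero.

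We can therefore choose bounded functions $p_j$, $j\ge2$, with $Ep_j(Z)=0$ and

$$E_tp_j(Z)\to d(t)/K'(t)\quad\text{for every }t\in(0,\tfrac12).$$

By starting with zeros and repeating terms, we arrange that $|p_j|\le\log j$. For $i<j$ define

$$\phi(X_i,X_j)=\phi(X_j,X_i)=\tfrac12(Z_i+Z_j)+\xi_i\xi_j+\frac{Z_i\,p_j(Z_j)}{2(j-1)},$$

and let $\phi=0$ when the labels coincide. This kernel is bounded, and its last two terms are canonical. Thus $S_n=\sum Z_i$ and $nU_n=S_n+Q_n+D_n$, where

$$Q_n=\frac{(\sum\xi_i)^2-n}{n-1},\qquad D_n=\frac1{n-1}\sum_{j=2}^np_j(Z_j)\frac{S_{j-1}}{j-1}.$$

The variable $Q_n$ is independent of the $Z_i$ and converges in law to $Q$. Comparison with normal moments gives $\limsup Ee^{sQ_n}<\infty$ for $0<s<\frac12$.

Further, $|D_n|\le\log n$ and $E_tD_n\to d(t)$, where we put $d(0)=0$. Changing one $Z_i$ changes $D_n$ by at most $Ln^{-1}\log^2n$. The bounded differences inequality (McDiarmid, 1989) gives, for $\eta>0$, $0\le t<\frac12$ and large $n$,

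$$P_t(|D_n-d(t)|>\eta)\le2\exp(-c\eta^2n/\log^4n).\tag{4.1}$$

With $t=0$ this proves the assertion about $nU_n-S_n$.

Now let $a=K'(t)$ with $0<t<\frac12$. Put $H=ta-K(t)$, $T_n=S_n-na$ and

$$w_n(u)=\sqrt n\,E_t\big[e^{-tT_n};T_n>-u\big].$$

As in (3.3), $w_n(u)\le Le^{tu}$. By the local limit theorem and monotonicity, $w_n(u)\to\kappa e^{tu}$ locally uniformly, where $\kappa=t^{-1}(2\pi K''(t))^{-1/2}$. We have

$$\sqrt n\,e^{nH}P(U_n>a)=\sqrt n\,E_t\big[e^{-tT_n};\ T_n+Q_n+D_n>0\big].\tag{4.2}$$

The event in (4.1) contributes to (4.2) at most $n^{1/2+t}Ee^{tQ_n}$ times its probability, which tends to zero. So up to $o(1)$, (4.2) lies between the two numbers $Ew_n(Q_n+d(t)\pm\eta)$. By uniform integrability these converge to

$$\kappa\,e^{td(t)\pm t\eta}Ee^{tQ}=\kappa e^{\pm t\eta}.$$

Hence (4.2) tends to $\kappa$. So does $\sqrt ne^{nH}P(S_n>na)=w_n(0)$, and the theorem follows. ∎

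*Comment:* With all $p_j=0$ we are back in the i.i.d. case, and the same proof shows that the ratio in (1.2) tends to $e^{-t}(1-2t)^{-1/2}>1$. Here the logarithmic rates agree at all small levels, so Theorem 1 cannot be read off from the large deviation principle.

Two matters are left open. Theorem 1 does not exclude (1.2) on a null set of levels for a kernel which is not flat. We also do not know whether the restriction to small levels in Theorem 1 is needed when only (C) is assumed.

## REFERENCES

ARCONES, M. A. and GINÉ, E. (1993): Limit theorems for $U$-processes. *Ann. Probab.*, 21, 1494–1542.

BOLTHAUSEN, E. (1986): Laplace approximations for sums of independent random vectors. *Probab. Theory Related Fields*, 72, 305–318.

BOROVSKIKH, YU. V. and WEBER, N. C. (2003): Large deviations of $U$-statistics, I and II. *Lithuanian Math. J.*, 43.

DASGUPTA, R. (1984): On large deviation probabilities of $U$-statistics in non i.i.d. case. *Sankhyā Ser. A*, 46, 110–116.

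DEIMLING, K. (1985): *Nonlinear Functional Analysis*. Springer, Berlin.

EICHELSBACHER, P. and LÖWE, M. (1995): A large deviation principle for $m$-variate von Mises-statistics and $U$-statistics. *J. Theoret. Probab.*, 8, 807–824.

EICHELSBACHER, P. and SCHMOCK, U. (2002): Large deviations of $U$-empirical measures in strong topologies and applications. *Ann. Inst. H. Poincaré Probab. Statist.*, 38, 779–797.

FINNER, H. (1992): A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1893–1901.

HOEFFDING, W. (1948): A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 293–325.

HOEFFDING, W. (1963): Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.

JABIN, P.-E. and WANG, Z. (2018): Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Invent. Math.*, 214, 523–591.

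KEENER, R. W., ROBINSON, J. and WEBER, N. C. (1998): Tail probability approximations for $U$-statistics. *Statist. Probab. Lett.*, 37, 59–65.

McDIARMID, C. (1989): On the method of bounded differences. *Surveys in Combinatorics*, Cambridge University Press, 148–188.

NIKITIN, YA. YU. (2010): Large deviations of $U$-empirical Kolmogorov–Smirnov tests, and their efficiency. *J. Nonparametr. Stat.*, 22, 649–668. arXiv:0906.0428.

NIKITIN, YA. YU. and PONIKAROV, E. V. (1999): Rough large deviation asymptotics of Chernoff type for von Mises functionals and $U$-statistics. *Proc. St. Petersburg Math. Soc.*, 7, 124–167.

STONE, C. (1965): A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.*, 36, 546–551.

VANDEMAELE, M. (1982): On large deviation probabilities for $U$-statistics. *Teor. Veroyatnost. i Primenen.*, 27, 573–574.
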